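\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\title{Attainable Tails of the Heat Semigroup on the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
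Lu, Guo and Fang \cite{LGF} recently proved Talagrand's convolution
conjecture, which bounds the tail of \(P_\tau f\) one level at a time.
We ask which whole tails can be reached. For every fixed \(\tau>0\), we show
that a nonnegative random variable \(h\) is stochastically dominated by
\(P_\tau f\), for some integrable \(f\ge0\) on the infinite cube, if and only if
\[
  \sum_{k\ge1}k\sup_{k^2\le\log\eta<(k+1)^2}\eta\,\Pp\{h>\eta\}<\infty .
\]
For \(h=P_\tau f\) with \(\|f\|_1=1\), the sum is at most \(C_\tau\) in every
dimension; the conjecture says that each term is. We also study the limit laws
of \((\log P_\tau f-L)/\sqrt{2L}\) under \(P_\tau f\,d\mu\) as \(L\to\infty\).
For the Ornstein--Uhlenbeck semigroup they are exactly the sub-probability
measures with a Gaussian convolution factor of variance \(1-e^{-2\tau}\). On
the cube this fails for every \(\tau\). If \(e^{-\tau}\ge\tanh(\pi/2)\), the
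limit laws on the cube have no common nondegenerate Gaussian factor.
\end{abstract}

\tableofcontents

\section{Introduction}

Talagrand's convolution problem \cite{Tal89,Tal16} concerns the regularity that
a nonnegative \(L^1\) function gains from a biased coin. Let \(\mu\) be the
uniform measure on \(\cube\), and let
\[
  P_\tau f(x)=\E f(x\odot\xi_\tau),
\]
where \(\xi_\tau\) has independent \(\pm1\) entries of mean \(e^{-\tau}\) and
\(\odot\) is the coordinatewise product. Talagrand conjectured that, for
\(f\ge0\) with \(\|f\|_1=1\),
\begin{equation}\label{eq:talagrand}
  \mu\{P_\tau f>\eta\}\le\frac{C_\tau}{\eta\sqrt{\log\eta}},\qquad\eta>1,
\end{equation}
with \(C_\tau\) independent of \(n\).

The Gaussian version was studied by Ball, Barthe, Bednorz, Oleszkiewicz and
Wolff \cite{BBBOW}, and settled by Eldan--Lee \cite{EL} and Lehec \cite{Lehec}.
On the cube, Chen \cite{Chen} obtained \eqref{eq:talagrand} up to a factor
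\((\log\log\eta)^{3/2}\). Xiang and Zhang \cite{XZ} lowered this factor to
\(\log\log\eta\), and Lu, Guo and Fang \cite{LGF} removed it. Shaposhnikov
\cite{Sha} then gave a short martingale proof with an explicit constant, and
Marsh \cite{Marsh} treated tensor powers of finite chains.

The arguments of \cite{Chen,XZ,LGF} estimate the profile
\[
  \cA_\tau(I)=\nu_\tau\{g_\tau\in I\},\qquad
  g_\tau=\log P_\tau f,\qquad d\nu_\tau=P_\tau f\,d\mu,
\]
on a unit layer \(I=(L,L+1]\), where the sharp bound is \(C_\tau/\sqrt L\).
Xiang and Zhang \cite[Section~5]{XZ} locate the limit of their method by testing
it on an abstract layer profile, chosen only to be compatible with the
estimates they use. This suggests a question about the profile itself.
\emph{Which arrangements of mass among the layers can a single function
produce?} For instance, the one-layer bound and the total mass allow about
\(\sqrt L\) layers in \([L,2L]\) to have mass of order \(1/\sqrt L\) each. Can
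these layers be evenly spaced?

They cannot. Divide the levels into the windows
\[
  I_k=[k^2,(k+1)^2),\qquad k\ge1 .
\]
We prove that one layer from each window above \(L\), all taken together, have
mass at most \(C_\tau/\sqrt L\). This is the bound previously known for a single
layer. A weighted form of this estimate is also sufficient for a tail to be
reached, and so it characterizes the tails of \(P_\tau f\) up to domination.

The proof has three ingredients. First, starting from \(X\sim\nu_\tau\), we run
a one-sided noise that lowers \(g_\tau\) at a random speed \(U\). Near level
\(L\) one has \(U\gtrsim L\), while the flux through a layer is \(O(\sqrt L)\).
This gives the one-layer bound, but it gives no bound on a sum over windows,
because a fast path crosses many of them. Second, we weight the flux by the
time \(\Theta\) that the path goes on to spend in the window. These times add
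up over the windows. A reverse-time argument shows that the path is unlikely to
speed up, so that \(\Theta U\gtrsim\sqrt L\). Third, the noise runs for a random
time, which lets one construction serve all levels at once.

The one-sided flips and their summation-by-parts formula come from Shaposhnikov
\cite[Section~3]{Sha}. The reverse process and its score martingale follow Chen
\cite{Chen}, and pairing an integrated score with the terminal score goes back
to \cite{EL,Lehec}. Localization on events known at the start of the reverse
process is the idea of \cite{XZ}. We do not assume \eqref{eq:talagrand} or any
estimate from these papers.

\subsection{Preliminaries}

Fix \(\tau>0\), and put \(\rho=e^{-\tau}\) and \(\kappa=(1+\rho)/(1-\rho)\).
Positive constants \(c_\tau,C_\tau\) depend only on \(\tau\) and may change
between occurrences. Unless stated otherwise, \(n\) is finite, \(f\ge0\) and
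\(\|f\|_1=1\). We abbreviate \(g=g_\tau\) and \(\nu=\nu_\tau\). The map
\(\sigma_i\) flips coordinate \(i\), and
\(\Delta_i\phi(x)=\phi(\sigma_ix)-\phi(x)\).

\subsubsection*{The noise channel}

Let \(\nu^z\) be the product measure on \(\cube\) with mean \(\rho z\). Let
\(Z\sim f\,d\mu\) and, given \(Z\), let \(X\sim\nu^Z\). Then \(X\sim\nu\), and
Bayes' formula gives
\begin{equation}\label{eq:edge}
  r_i:=\frac{\nu(\sigma_iX)}{\nu(X)}
  =\E\left[\frac{\nu^Z(\sigma_iX)}{\nu^Z(X)}\,\middle|\,X\right]
  \in[\kappa^{-1},\kappa].
\end{equation}

\subsubsection*{Inequalities up to an exponential error}

For random variables \(A,A'\), write
\[
  A\preceq A'\qquad\text{if}\qquad \E e^{c_\tau(A-A')}\le C_\tau .
\]
This implies \(\Pp\{A>A'+t\}\le C_\tau e^{-c_\tau t}\) and
\(\E(A-A')_+\le C_\tau\). By the inequalities of H\"older and Jensen, a bounded
number of such relations may be added or chained. Both sides may also be
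multiplied by a random factor in \([0,C_\tau]\), or replaced by their
conditional expectations.

\begin{lemma}[Martingale errors]\label{lem:mart}
Let \(M\) be the terminal value of a martingale started at zero, which either
has discrete time or is a compensated sum of jumps with bounded intensities.
Suppose its jumps are at most \(C_\tau\) in size and its predictable quadratic
variation satisfies \(\langle M\rangle\le C_\tau A\). Then
\(|M|\preceq\varepsilon A\) for each fixed \(\varepsilon>0\).
\end{lemma}

\begin{proof}
Since \(e^x\le1+x+x^2\) for \(|x|\le1\), the processes
\(\exp(\pm cM_t-c^2\langle M\rangle_t)\) are supermartingales for small
\(c>0\). Take also \(c\le\varepsilon/C_\tau\).
\end{proof}

\subsubsection*{One-sided flips}

For \(w\in[-1,1]^n\), define a generator and its transition kernel by
\[
  \cG\phi(x)=\sum_i(w_ix_i)_+\Delta_i\phi(x),\qquad K_s=e^{s\cG}.
\]
A coordinate equal to \(\sgn w_i\) flips at rate \(|w_i|\) and never flips back.
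For a strictly positive measure \(\pi\) on the cube, put
\[
  \cG^\pi\phi(x)=\sum_i(w_ix_i)_-\frac{\pi(\sigma_ix)}{\pi(x)}\Delta_i\phi(x),
  \qquad
  S^\pi(x)=\sum_i\left[(w_ix_i)_-\frac{\pi(\sigma_ix)}{\pi(x)}-(w_ix_i)_+\right].
\]
The changes of variable \(x\mapsto\sigma_ix\) give, for all functions
\(\phi,\chi\),
\begin{equation}\label{eq:parts}
  \int\phi\,\cG\chi\,d\pi=\int(\cG^\pi\phi+S^\pi\phi)\,\chi\,d\pi .
\end{equation}

\subsection{The main results and reduction to anti-concentration}

For a nonnegative random variable \(h\), define
\[
  \cN(h)=\sum_{k\ge1}k\sup_{L\in I_k}e^L\,\Pp\{h>e^L\}.
\]
Functions on the cube are regarded as random variables under \(\mu\).

\begin{theorem}[Attainable tails]\label{thm:main}
Let \(\tau>0\).
\begin{enumerate}
\item[(i)] For every \(1\le n\le\infty\) and every \(f\ge0\) on \(\cube\) with
\(\|f\|_1=1\),
\[
  \cN(P_\tau f)\le C_\tau .
\]
\item[(ii)] If \(\cN(h)\le c_\tau\), there is \(f\ge0\) on
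\(\{-1,1\}^{\mathbb N}\) with \(\|f\|_1=1\) such that
\[
  \mu\{P_\tau f>\eta\}\ge\Pp\{h>\eta\}\qquad\text{for all }\eta\ge e.
\]
\item[(iii)] A nonnegative random variable \(h\) is stochastically dominated by
\(P_\tau f\) for some nonnegative \(f\in L^1(\{-1,1\}^{\mathbb N})\) if and only
if \(\cN(h)<\infty\).
\end{enumerate}
\end{theorem}

In particular, the class in (iii) does not depend on \(\tau\). It is strictly
smaller than the class allowed by \eqref{eq:talagrand} and integrability. For
example, let \(\Pp\{h=e^{k^2+1}\}=k^{-2}e^{-k^2}\) for \(k\ge1\), and let \(h=0\)
otherwise. Then \(h\) is integrable and its tail is \(O(1/(\eta\log\eta))\), but
\(\cN(h)=\infty\).

Part (i) reduces to the following proposition, proved in
Section~\ref{sec:proof}.

\begin{proposition}[Summable anti-concentration]\label{prop:AC}
For every finite \(n\) and every \(f\ge0\) with \(\|f\|_1=1\),
\[
  \sum_{k\ge1}k\sup_{L\in I_k}\cA_\tau((L,L+1])\le C_\tau .
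\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:AC}]
(i) Let \(p_k\) be the \(k\)-th supremum in the proposition. If \(L\in I_k\) and
\(0\le j\le k\), then \(L+j\in I_k\cup I_{k+1}\). Hence
\[
  e^L\mu\{g>L\}\le\sum_{j\ge0}e^{-j}\cA_\tau((L+j,L+j+1])
  \le2(p_k+p_{k+1})+e^{-k}.
\]
This proves (i) for finite \(n\). For \(n=\infty\), condition \(f\) on its first
coordinates. This commutes with \(P_\tau\), so martingale convergence and
Fatou's lemma give the claim.

(ii) We mix Talagrand's examples \cite{Tal16}. Put
\begin{equation}\label{eq:psi}
  \psi(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m),
\end{equation}
and let \(f_k=\prod_{i\le n_k}(1+x_i)\), where
\(n_k=\lceil k^2/\psi(\rho)\rceil\). Under \(P_\tau f_k\,d\mu\), the variable
\(\log P_\tau f_k\) is a sum of \(n_k\) independent identically distributed
two-valued variables. Its mean is \(k^2+O(1)\) and its lattice span is
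\(\log\kappa\). By the local de Moivre--Laplace theorem, for \(k\ge k_0(\tau)\)
every lattice point within \(6k\) of \(k^2\) has mass at least \(c_\tau/k\).
Using the first lattice point above \(L\), we find \(c_1=c_1(\tau)>0\) with
\[
  e^L\mu\{P_\tau f_k>e^L\}\ge c_1/k,\qquad k^2\le L\le k^2+5k .
\]
This holds for all \(k\ge1\) if we redefine \(f_k=f_{k_0}\) for \(k<k_0\) and
decrease \(c_1\).

Let \(t_k\) be the \(k\)-th term of \(\cN(h)\), and put
\(\beta_k=t_k/c_1+2^{-k-1}\). If \(\cN(h)\le c_1/2\), then \(\sum\beta_k\le1\)
and \(0\le\log(1/\beta_k)\le2k\). Take \(f=\sum\beta_kf_k+1-\sum\beta_k\). For
\(L\in I_k\),
\[
  \mu\{P_\tau f>e^L\}\ge\mu\{P_\tau f_k>e^L/\beta_k\}
  \ge\frac{c_1\beta_k}{ke^L}\ge\Pp\{h>e^L\}.
\]

(iii) If \(\cN(h)<\infty\), choose \(k_1\) with \(\sum_{k\ge k_1}\beta_k\le1\).
The same calculation shows that \(f=e^{k_1^2}+\sum_{k\ge k_1}\beta_kf_k\) works.
Conversely, a fixed translate of \(I_k\) lies in
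\(I_{k-1}\cup I_k\cup I_{k+1}\) for large \(k\). Thus multiplying \(h\) by a
positive constant does not affect the finiteness of \(\cN(h)\), and (i) applies.
\end{proof}

Our second result looks inside a window. A \emph{limit profile} is a vague limit
of the laws of
\[
  \frac{g_\tau(X)-L}{\sqrt{2L}},\qquad X\sim\nu_\tau,
\]
along a sequence of triples \((n,f,L)\) with \(L\to\infty\). It is a
sub-probability measure on \(\R\). The same definition applies in Gauss space,
where \(\mu\) is the standard Gaussian measure on \(\R^n\) and
\(P_\tau f(x)=\int f(\rho x+\sqrt{1-\rho^2}\,y)\,d\mu(y)\). Write \(\gamma_v\)
for the centered normal law of variance \(v\). A measure has a \emph{Gaussian
factor of variance \(v\)} if it equals \(\gamma_v*m\) for some sub-probability
measure \(m\).

\begin{theorem}[Limit profiles]\label{thm:limit}
Let \(\tau>0\) and \(b=\artanh\rho\). Put \(v_\tau=\cos b/\cosh b\) if
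\(b<\pi/2\), and \(v_\tau=0\) otherwise.
\begin{enumerate}
\item[(i)] In Gauss space, the limit profiles are exactly the measures with a
Gaussian factor of variance \(1-\rho^2\).
\item[(ii)] On the cube, for every \(v>v_\tau\), some limit profile has no
Gaussian factor of variance \(v\).
\end{enumerate}
\end{theorem}

Since \(1-\rho^2=1/\cosh^2b\) and \(\cos b\cosh b<1\) for \(0<b<\pi/2\), we
always have \(v_\tau<1-\rho^2\). Thus at every noise level the cube has limit
profiles that do not occur in Gauss space.

\paragraph{Organization of the paper.}
Section~\ref{sec:coupling} constructs the coupling, and Section~\ref{sec:flux}
proves the two estimates on its paths. Section~\ref{sec:proof} sums over the
windows. Section~\ref{sec:limit}, which is independent of these three sections,
proves Theorem~\ref{thm:limit}. Section~\ref{sec:discussion} discusses what
remains open.

\section{One-sided coupling with a random horizon}\label{sec:coupling}

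Let \(T\) have the \(C^1\) density
\[
  p(t)=16\sin^2(8\pi t)\,\1_{[1/8,1/4]}(t),
\]
and put \(J=p'(T)/p(T)\). Then \(\E J^2\) is a finite universal constant. Let
\(e_1,\dots,e_n\) be standard exponential variables. Take \((Z,X)\), \(T\) and
the \(e_i\) to be independent. For \(i=1,\dots,n\) in turn, define
\[
  w_i=\E[X_i\mid Y_1,\dots,Y_{i-1}],\qquad
  X_i^s=\begin{cases}-X_i,&e_i\le s\,(w_iX_i)_+,\\ X_i,&\text{otherwise},\end{cases}
  \qquad Y_i=X_i^T .
\]
We do not condition on \(T\) in the definition of \(w_i\). Thus \(w=w(Y)\) is a
function of \(Y\) alone, and \(w_i\) depends only on \(Y_{<i}\). From now on
\(\cG\), \(K_s\), \(\cG^\pi\) and \(S^\pi\) use this \(w\), and \(|w|\) is its
Euclidean norm.

\begin{lemma}[Freezing the weights]\label{lem:freeze}
Fix \(y\in\cube\). Construct \(\widehat X^s\) from the same \(X\) and \(e_i\),
using the deterministic weights \(w(y)\). Then
\(\{Y=y\}=\{\widehat X^T=y\}\), and on this event \(X^s=\widehat X^s\) for all
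\(s\).
\end{lemma}

\begin{proof}
If \(Y_{<i}=y_{<i}\), then \(w_i=w_i(y)\), and so \(X^s_i=\widehat X_i^s\) for
all \(s\). Both assertions follow by induction on \(i\).
\end{proof}

Expectations restricted to \(\{Y=y\}\) may therefore be computed with an
ordinary Markov chain with kernel \(K_s\). We shall use
\[
  S=S^\nu(X),\qquad
  B=\sum_i(w_iX_i)_-(r_i-1),\qquad
  D=\sum_i(w_iX_i)_-(r_i-1)^2 .
\]
Note that \(B=S+\ip wX\). By \eqref{eq:edge},
\begin{equation}\label{eq:S}
  S=\E\bigl[S^{\nu^Z}(X)\bigm|X,T,e_1,\dots,e_n\bigr].
\end{equation}
Let \(\cH_i=\sigma(Z,T,X_j,e_j:j\le i)\). The weights are predictable for this
filtration.

\begin{lemma}[Size of the weights]\label{lem:weights}
For any time \(0\le s\le T\), possibly random,
\begin{equation}\label{eq:weights}
  \tfrac14|w|^2\preceq\ip w{X^s}\preceq2|w|^2,\qquad
  |S^{\nu^Z}(X^s)|\preceq C_\tau|w|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:levels}
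  \tfrac18|w|^2\preceq B,\qquad
  |w|^2\preceq32\,g(X),\qquad
  g(Y)\preceq2|w|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Coordinate \(i\) can flip by time \(T\) only if \(e_i\le|w_i|/4\). Hence
\(w_i':=\E[Y_i\mid Y_{<i}]\) lies between \(w_i/2\) and \(w_i\).
Lemma~\ref{lem:mart}, applied to \(\sum w_i(Y_i-w_i')\), gives
\[
  \tfrac14|w|^2\preceq\ip wY\preceq\tfrac54|w|^2 .
\]
Next, \(w_i(X_i-Y_i)\) lies in \([0,2|w_i|]\), and its mean given
\(\cH_{i-1}\) is at most \(w_i^2/2\). Thus \(\ip w{X-Y}\preceq\frac34|w|^2\).
Since \(\ip w{X^s}\) is nonincreasing in \(s\), the first part of
\eqref{eq:weights} follows.

The summands of \(S^{\nu^Z}(X)\) are \((\cH_i)\)-martingale differences bounded
by \(\kappa|w_i|\). Therefore \(|S^{\nu^Z}(X)|\preceq\frac18|w|^2\). Together with
\[
  |S^{\nu^Z}(X^s)-S^{\nu^Z}(X)|\le\kappa\ip w{X-Y},
\]
this gives the second part of \eqref{eq:weights}. By \eqref{eq:S} we also have
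\(|S|\preceq\frac18|w|^2\), and the bound on \(B=S+\ip wX\) follows.

Under the probability measure \(e^{-g(X)}\Pp\), the vector \(X\) is uniform and
independent of \(T\) and the \(e_i\). Since
\(\cosh(w_i/4)\le e^{w_i^2/32}\), successive conditioning gives
\[
  \E\exp\bigl(\tfrac14\ip wX-\tfrac1{32}|w|^2-g(X)\bigr)\le1 .
\]
With \eqref{eq:weights} this yields \(\frac1{32}|w|^2\preceq g(X)\).

Finally, the law of \(Y\) has density \(\prod(1+w_i'Y_i)\) with respect to
\(\mu\). Hence \(e^{g(Y)}/\prod(1+w_i'Y_i)\) has mean one, and
\(g(Y)\preceq\sum w_i'Y_i\preceq2|w|^2\) by Lemma~\ref{lem:mart}.
\end{proof}

The next estimate is the reason for randomizing \(T\). The integration by parts
in \(T\) is the one used for the van Trees inequality \cite{GL}.

\begin{lemma}[Self-normalized score]\label{lem:score}
Put \(H=(1+|w|^2)^{1/2}\) and
\(\Xi=|S|+|J|+(\frac18|w|^2-B)_+\). Then
\[
  \E[\Xi/H]\le C_\tau .
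\]
\end{lemma}

\begin{proof}
Fix \(z,y\), and take \(w=w(y)\) and \(\pi=\nu^z\). The backward equation and
\eqref{eq:parts} give
\[
  \frac d{dt}\sum_x\pi(x)\phi(x)K_t(x,y)
  =\sum_x\pi(x)(\cG^\pi\phi+S^\pi\phi)(x)K_t(x,y).
\]
Multiply by \(p(t)\) and integrate by parts. By Lemma~\ref{lem:freeze},
\[
  \E\bigl[(\cG^\pi\phi+S^\pi\phi)(X)+J\phi(X)\bigm|Z=z,\,Y=y\bigr]=0 .
\]
Take \(\phi=S^\pi\). Since \(\pi\) is a product measure,
\(|\Delta_iS^\pi|\le2\kappa|w_i|\), so \(|\cG^\pi S^\pi|\le2\kappa^2|w|^2\).
Using \(|J\phi|\le(J^2+\phi^2)/2\), we obtain
\[
  \E\bigl[S^{\nu^Z}(X)^2\bigm|Z,Y\bigr]\le4\kappa^2|w|^2+\E[J^2\mid Z,Y].
\]
Divide by \(H^2\) and take expectations. By \eqref{eq:S} and Jensen's
inequality, \(\E[S^2/H^2]\le C_\tau\). The other two terms of \(\Xi\) have
bounded means, by the choice of \(p\) and by \eqref{eq:levels}.
\end{proof}

\section{Localized flux through a layer}\label{sec:flux}

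Define the speed at the starting point by
\[
  U=D+|w|^2 .
\]
We first show that it controls the motion of \(g\) over the whole time interval.

\begin{lemma}[Increment bound]\label{lem:increment}
There is \(C_0=C_0(\tau)\) such that, for every fixed \(s\in[0,1/8]\),
\[
  |g(X^s)-g(X)|\preceq C_0\,sU,
  \qquad\text{and also}\qquad g(X)\preceq C_0U .
\]
The implicit constants do not depend on \(s\).
\end{lemma}

\begin{proof}
We prove the first relation both for fixed \(s\) and for \(s=T\). The case
\(s=T\), together with \(g(Y)\preceq2|w|^2\), then gives the second relation.

\smallskip
\noindent\emph{The reverse process.}
Until the last step we work conditionally on \((T,Y)\); all constants are
uniform in this conditioning. Let \((V_t)_{0\le t\le T}\) be the
right-continuous version of \(X^{T-t}\), and put \(\theta=T-s\). Let
\((\cF_t)\) be its natural filtration, and let
\(\cF_t^Z=\cF_t\vee\sigma(Z)\). For a strictly positive measure \(\pi\), set
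\[
  q_i^\pi(t)=(w_iV_{t,i})_-
  \frac{\pi K_{T-t}(\sigma_iV_t)}{\pi K_{T-t}(V_t)} .
\]
By Lemma~\ref{lem:freeze} and time reversal, the process \(N_i\) that counts the
flips of coordinate \(i\) has intensity \(q_i^\nu\) for \((\cF_t)\), and
intensity \(q_i^{\nu^Z}\) for \((\cF_t^Z)\).

Put \(\alpha_i=(1+\rho Z_i\sgn w_i)/2\) and \(\ell_i=e^{-|w_i|(T-t)}\). For the
two product measures, direct calculation gives
\[
  a_i:=q_i^\mu=(w_iV_{t,i})_-\frac{\ell_i}{2-\ell_i}\le|w_i|,\qquad
  q_i^{\nu^Z}=(w_iV_{t,i})_-\frac{\alpha_i\ell_i}{1-\alpha_i\ell_i}
  =a_i(1+\zeta_i),
\]
where
\[
  \zeta_i(t)=\1_{\{w_iV_{t,i}<0\}}\frac{2\alpha_i-1}{1-\alpha_i\ell_i},
  \qquad 1+\zeta_i\in[\kappa^{-1},\kappa].
\]
Between jumps, \(\zeta_i'=q_i^{\nu^Z}\zeta_i\), and at a jump of \(N_i\) the
value of \(\zeta_i\) becomes zero. Thus \(\zeta_i\) is an
\((\cF_t^Z)\)-martingale. By Bayes' formula,
\[
  q_i^\nu=a_i(1+\bar\zeta_i),\qquad
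  \bar\zeta_i(t)=\E[\zeta_i(t)\mid\cF_t],\qquad
  \sum_i|w_i|\bar\zeta_i(T)^2=D .
\]
Define the score energy
\[
  \cS=\sum_i\cS_i,\qquad\cS_i=\int_\theta^Ta_i\bar\zeta_i^2\,dt .
\]

\smallskip
\noindent\emph{Energy bound.}
Let \(h_i(t)=\int_\theta^ta_i\bar\zeta_i\,du\). Then \(|h_i|\le\kappa\), and
Cauchy--Schwarz gives \(h_i(t)^2\le s|w_i|\cS_i\). Consider
\begin{align*}
  M^1&=\sum_i\int_\theta^T\bar\zeta_i(t-)\,(dN_i-q_i^\nu\,dt),\\
  M^2&=\sum_i\int_\theta^T\bar\zeta_i(t-)\,(dN_i-q_i^{\nu^Z}dt),
  \qquad
  M^3=\sum_i\int_\theta^Th_i\,d\zeta_i .
\end{align*}
The first is the terminal value of an \((\cF_t)\)-martingale, and the other two
are terminal values of \((\cF_t^Z)\)-martingales. Each has jumps bounded by
\(C_\tau\) and predictable quadratic variation at most \(C_\tau\cS\). Hence
\(|M^j|\preceq\cS/6\) by Lemma~\ref{lem:mart}. The product rule gives
\[
  \sum_ih_i(T)\zeta_i(T)
  =\int_\theta^T\sum_ia_i\bar\zeta_i\zeta_i\,dt+M^3
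  =\cS+M^1-M^2+M^3 .
\]
It follows that \(\cS/2\preceq\sum h_i(T)\zeta_i(T)\). Condition on \(\cF_T\) and
use Cauchy--Schwarz:
\[
  \tfrac12\cS\preceq\sum_ih_i(T)\bar\zeta_i(T)
  \le\sqrt{s\cS D}\le\tfrac14\cS+sD .
\]
Therefore
\begin{equation}\label{eq:energy}
  \cS\preceq4sD .
\end{equation}

\smallskip
\noindent\emph{The log-likelihood.}
Let
\[
  \Gamma_t=\log\frac{\nu K_{T-t}(V_t)}{\mu K_{T-t}(V_t)},
  \qquad\text{so that}\qquad\Gamma_T=g(X).
\]
By the forward equation, \(\Gamma\) has derivative
\(\sum(q_i^\mu-q_i^\nu)=-\sum a_i\bar\zeta_i\) between jumps. At a jump of
\(N_i\) it changes by \(\log(1+\bar\zeta_i(t-))\). Compensating the jumps in
\((\cF_t)\), we get
\[
  \Gamma_T-\Gamma_\theta=M^4+\int_\theta^T\sum_ia_i
  \bigl[(1+\bar\zeta_i)\log(1+\bar\zeta_i)-\bar\zeta_i\bigr]dt .
\]
The integral lies in \([0,\cS]\). The martingale part has jumps at most
\(\log\kappa\) in size, and \(\langle M^4\rangle\le C_\tau\cS\). By
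Lemma~\ref{lem:mart} and \eqref{eq:energy},
\begin{equation}\label{eq:Gamma}
  |g(X)-\Gamma_\theta|\preceq2\cS\preceq8sD .
\end{equation}

\smallskip
\noindent\emph{Return to the original density.}
We now remove the conditioning. Write
\[
  g(X^s)-\Gamma_\theta=\log R^\nu-\log R^\mu,\qquad
  R^\pi=\frac{\pi(X^s)}{\pi K_s(X^s)} .
\]
For \(\pi=\mu\) or \(\pi=\nu^Z\), the ratio \(\pi K_s(x)/\pi(x)\) is a product
over coordinates. Its \(i\)-th factor is \(e^{-s|w_i|}\) if \(w_ix_i\ge0\), and
is \(1+(1-e^{-s|w_i|})\pi(\sigma_ix)/\pi(x)\) otherwise. Hence
\[
  |\log R^\pi+sS^\pi(X^s)|\le C_\tau s^2|w|^2 .
\]
Since \(S^\mu(x)=-\ip wx\), the bounds \eqref{eq:weights} give
\(|\log R^\pi|\preceq C_\tau s|w|^2\) for both of these measures.

To pass to \(\nu\), Lemma~\ref{lem:freeze} and Bayes' formula give
\[
  R^\nu=\E[R^{\nu^Z}\mid T,Y,X^s].
\]
Jensen's inequality now yields \(-\log R^\nu\preceq C_\tau s|w|^2\). For the
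other direction, recall that \(s\) is \(\cH_0\)-measurable. Given \(\cH_{i-1}\),
the law of \(X_i^s\) is the \(i\)-th marginal of \(\nu^ZK_s\). Each factor of
\(R^{\nu^Z}\) therefore has conditional mean one. Thus \(\E R^\nu=1\), and
\(\log R^\nu\preceq0\). We have proved
\(|g(X^s)-\Gamma_\theta|\preceq C_\tau s|w|^2\). Adding \eqref{eq:Gamma}
finishes the proof.
\end{proof}

The second estimate bounds the flux through a layer, weighted by the time the
path spends in a given set.

\begin{lemma}[Localized flux]\label{lem:flux}
Let \(L\in\R\), \(A\subseteq\cube\), \(E\in\sigma(Y)\) and \(0<\delta\le1/8\).
Put \(\Theta=\int_0^\delta\1_A(X^s)\,ds\). Then
\[
  \E\bigl[\1_E\,\Theta U\,\1_{\{L<g(X)\le L+1\}}\bigr]
  \le C_\tau\bigl(\nu(A)+\E[\1_E\,\Theta\,\Xi]\bigr).
\]
\end{lemma}

\begin{proof}
Put \(q=e^{g-L}\) and \(\phi=1/(1+q)\). Fix \(y\), take \(w=w(y)\), and define
\[
  \Psi(s,t)=\sum_{x,x'}\nu(x)\phi(x)K_s(x,x')\1_A(x')K_{t-s}(x',y),
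  \qquad0\le s\le\delta\le t .
\]
By Lemma~\ref{lem:freeze}, this is the mean of
\(\phi(X)\1_A(X^s)\1_{\{Y=y\}}\) given \(T=t\). The operator
\(\partial_s+\partial_t\) annihilates \(K_{t-s}\). By \eqref{eq:parts}, its
effect on \(\Psi\) is to replace \(\phi\) with \(\cG^\nu\phi+S^\nu\phi\).
Integrate this identity against \(p(t)\,ds\,dt\), integrate by parts in \(t\),
and sum over the values of \(y\) that make up \(E\). The result is
\begin{align}
  -\E[\1_E\Theta\,\cG^\nu\phi(X)]
  &=\E\bigl[\1_E\phi(X)\{\1_A(X)-\1_A(X^\delta)\}\bigr]
    +\E[\1_E\Theta\,\phi(X)(S+J)]\notag\\
  &\le\nu(A)+\E[\1_E\Theta(|S|+|J|)].\label{eq:flux}
\end{align}
Flipping coordinate \(i\) multiplies \(q=q(X)\) by \(r_i\). Hence
\[
  -\cG^\nu\phi(X)
  =\sum_i(w_iX_i)_-\frac{q\,r_i(r_i-1)}{(1+q)(1+r_iq)}
  =\frac q{(1+q)^2}\left[B+\sum_i(w_iX_i)_-\frac{(r_i-1)^2}{1+r_iq}\right].
\]
Since \(r_i\le\kappa\), the right side is at least
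\[
  c_\tau U\1_{\{1<q\le e\}}-\bigl(\tfrac18|w|^2-B\bigr)_+ .
\]
Substituting into \eqref{eq:flux} proves the lemma.
\end{proof}

\section{Proof of summable anti-concentration}\label{sec:proof}

\begin{proof}[Proof of Proposition~\ref{prop:AC}]
The terms with \(k<8\) are bounded. For \(k\ge8\), choose any \(L_k\in I_k\), and
put
\[
  G_k=\{L_k<g(X)\le L_k+1\}.
\]
It suffices to bound \(\sum_kk\,\Pp(G_k)\) independently of these choices.
Define
\[
  E_k=\{H\le9k\}\in\sigma(Y),\qquad
  G_k'=G_k\cap E_k\cap\Bigl\{\frac{k^2}{2C_0}\le U\le k^4\Bigr\}.
\]

\smallskip
\noindent\emph{Exceptional events.}
On \(G_k\) we have \(k^2\le g(X)\le2k^2\). The relations
\(|w|^2\preceq32g(X)\) and \(g(X)\preceq C_0U\) therefore give
\[
  \Pp(G_k\setminus E_k)+\Pp\bigl(G_k\cap\{U<k^2/(2C_0)\}\bigr)
  \le C_\tau e^{-c_\tau k^2}.
\]
Apply Lemma~\ref{lem:flux} with \(A=\cube\), \(E=E_k\) and \(\delta=1/8\). Since
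\(\1_{E_k}\le9k/H\), Lemma~\ref{lem:score} gives
\(\E[U\1_{G_k\cap E_k}]\le C_\tau k\). By Markov's inequality, the part of
\(G_k\cap E_k\) where \(U>k^4\) has probability at most \(C_\tau k^{-3}\). Thus
\begin{equation}\label{eq:exceptional}
  \sum_kk\,\Pp(G_k\setminus G_k')\le C_\tau .
\end{equation}

\smallskip
\noindent\emph{Summing the localized fluxes.}
Put
\[
  A_k=\{x:|g(x)-L_k|\le k+1\},\qquad
  \Theta_k=\int_0^{1/k}\1_{A_k}(X^s)\,ds .
\]
On \(A_k\), the value of \(g\) lies in \(I_{k-1}\cup I_k\cup I_{k+1}\). So each
point belongs to at most three of the sets \(A_k\). Also \(1/k\le9/H\) on
\(E_k\). Consequently
\[
  \sum_k\nu(A_k)\le3,\qquad
  \sum_k\1_{E_k}\Theta_k\le\int_0^{9/H}\sum_k\1_{A_k}(X^s)\,ds\le\frac{27}H .
\]
Lemmas~\ref{lem:flux} and~\ref{lem:score} now give
\begin{equation}\label{eq:summed}
  \sum_k\E[\Theta_kU\1_{G_k'}]\le C_\tau\bigl(3+27\,\E[\Xi/H]\bigr)\le C_\tau .
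\end{equation}

\smallskip
\noindent\emph{Time spent in a window.}
For \(0\le s\le1/k\), let
\[
  Q_{k,s}=\{|g(X^s)-g(X)|>C_0sU+k/2\}.
\]
By Lemma~\ref{lem:increment}, \(\Pp(Q_{k,s})\le C_\tau e^{-c_\tau k}\). On
\(G_k'\), the time \(s_k=k/(2C_0U)\) is at most \(1/k\). If \(s\le s_k\) and
\(Q_{k,s}\) does not occur, then \(|g(X^s)-g(X)|\le k\), so \(X^s\in A_k\).
Hence, on \(G_k'\),
\[
  \Theta_kU\ge\frac k{2C_0}-k^4\int_0^{1/k}\1_{Q_{k,s}}\,ds .
\]
Taking expectations, we obtain
\[
  \frac k{2C_0}\Pp(G_k')\le\E[\Theta_kU\1_{G_k'}]+C_\tau k^3e^{-c_\tau k}.
\]
Sum over \(k\), and use \eqref{eq:summed} and \eqref{eq:exceptional}.
\end{proof}

\section{Proof of the limit-profile theorem}\label{sec:limit}

Auxiliary letters from Sections~\ref{sec:coupling}--\ref{sec:proof} are reused
here with new meanings. The symbols \(O_\Pp\) and \(o_\Pp\) denote orders in
probability along the sequence defining the profile.

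\subsection{Gauss space}

We use F\"ollmer's drift as in \cite{EL,Lehec}, closed into a loop as in
\cite[Section~2]{Sha}. The factorization step is the standard
characteristic-function argument for H\'ajek's convolution theorem \cite{Hajek}.

\begin{proof}[Proof of Theorem~\ref{thm:limit}(i)]
Put \(s=\rho^2\) and \(v=1-s\). Let \((W_t)_{t\le1}\) be a standard Brownian
motion in \(\R^n\) under \(\mathbb W\), with filtration \((\cF_t)\). Set
\[
  \Pp=f(W_1)\,\mathbb W,\qquad M_t=\E_{\mathbb W}[f(W_1)\mid\cF_t],\qquad
  \xi=\frac{\log M_s-L}{\sqrt{2L}} .
\]
Since \(M_s=P_\tau f(W_s/\rho)\), the law of \(\xi\) under \(\Pp\) is the one in
the definition of a limit profile. Suppose it converges vaguely to \(\lambda\).

\smallskip
\noindent\emph{A shift that fixes the endpoint.}
On \([0,s]\), write \(dM_t=M_t\ip{\beta_t}{dW_t}\) and
\(A_t=\int_0^t|\beta|^2\). Under \(\Pp\), the process
\(\widetilde W_t=W_t-\int_0^t\beta\) is a Brownian motion, and
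\(\log M_s=\int_0^s\ip\beta{d\widetilde W}+A_s/2\). Define
\[
  u_t=\frac{\beta_t\1_{\{A_t\le2L\}}}{\sqrt{2L}}\quad(t\le s),\qquad
  u_t=-\frac1v\int_0^su\quad(t>s).
\]
Then \(\int_0^1u=0\), \(\int_0^s|u|^2\le1\) and
\(\int_0^1|u|^2\le1+s/v=1/v\). For fixed \(a\in\R\), put
\[
  W_t^a=W_t+a\int_0^tu,\qquad
  \cE_t^a=\exp\Bigl(-a\int_0^t\ip u{dW}-\frac{a^2}2\int_0^t|u|^2\Bigr).
\]
Since \(W_1^a=W_1\), Girsanov's theorem gives
\(\E[\Phi(W^a)\cE_1^a]=\E\Phi(W)\) under \(\Pp\), for bounded measurable
\(\Phi\). With an independent standard normal variable \(G\), let
\[
  N=\int_0^1\ip u{dW}+\Bigl(\frac1v-\int_0^1|u|^2\Bigr)^{1/2}G .
\]
Integrating out \(G\), we get
\begin{equation}\label{eq:girsanov}
  \E[\Phi(W^a)e^{-aN}]=e^{a^2/(2v)}\E\Phi(W).
\end{equation}
In particular, \(N\sim\gamma_{1/v}\).

\smallskip
\noindent\emph{The shift translates \(\xi\).}
The Cameron--Martin formula on \([s,1]\) gives
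\[
  \E[\cE_1^a\mid\cF_s]=\cE_s^a\,\frac{M_s(W^a)}{M_s(W)} .
\]
The left side has mean one. Its reciprocal has mean at most \(e^{a^2/v}\), by
Jensen's inequality and \(1/\cE_1^a\le e^{a^2/v}\cE_1^{-a}\). Its logarithm is
therefore \(O_\Pp(1)\). Also
\(\int_0^s\ip u{dW}=\min(A_s,2L)/\sqrt{2L}+O_\Pp(1)\). Hence
\[
  \xi(W^a)=\xi+a\min\Bigl(\frac{A_s}{2L},1\Bigr)+o_\Pp(1).
\]
On \(\{A_s\le2L\}\), we have
\[
  \xi=\int_0^s\ip u{d\widetilde W}+\sqrt{L/2}\,\Bigl(\frac{A_s}{2L}-1\Bigr).
\]
So for each fixed \(K\), the minimum above is \(1-o_\Pp(1)\) on
\(\{\xi\ge-K\}\). It follows that \(\phi(\xi(W^a))-\phi(\xi+a)\to0\) in
probability for every continuous \(\phi\) with compact support.

\smallskip
\noindent\emph{Factorization.}
Pass to a subsequence on which \((\xi,N)\) converges in law in
\([-\infty,\infty]\times\R\), and keep the same names for the limit. The
variables \(e^{-aN}\) are uniformly integrable, so \eqref{eq:girsanov} gives
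\[
  \E\bigl[\phi(\xi+a)e^{-aN};\,|\xi|<\infty\bigr]
  =e^{a^2/(2v)}\int\phi\,d\lambda .
\]
This is an equality of finite measures, so it holds for \(\phi(x)=e^{itx}\):
\[
  \E\bigl[e^{it\xi-aN};\,|\xi|<\infty\bigr]
  =e^{-ita+a^2/(2v)}\,\widehat\lambda(t).
\]
Both sides are entire in \(a\). Taking \(a=itv\) yields
\[
  \widehat\lambda(t)=e^{-vt^2/2}\,\E\bigl[e^{it(\xi-vN)};\,|\xi|<\infty\bigr],
\]
which is the required factorization.

\smallskip
\noindent\emph{The converse.}
Let \(m\) be an absolutely continuous probability measure on \(\R\). Take
\(n=1\), and let \(f\,d\mu\) be the image of \(m\) under
\(x\mapsto(\sqrt{2L}+x)/\rho\). Then \(X=\sqrt{2L}+X'\), where
\(X'\sim\gamma_v*m\) has a positive density \(q\), and
\[
  g_\tau(X)=\tfrac12X^2+\log\bigl(\sqrt{2\pi}\,q(X')\bigr)
  =L+\sqrt{2L}\,X'+O_\Pp(1).
\]
Thus \(\gamma_v*m\) is a limit profile. Such \(m\) are vaguely dense among
sub-probability measures. Convolution with \(\gamma_v\) is vaguely continuous on
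that set, and the limit profiles form a vaguely closed set. This completes the
proof.
\end{proof}

\subsection{The cube}

The examples are random superposition codes \cite{Cover} with fixed composition.
Their rates sit at the threshold for approximating the output law, in the sense
of Han and Verd\'u \cite{HV}.

\begin{proof}[Proof of Theorem~\ref{thm:limit}(ii)]
Fix integers \(N,K\ge1\), and put \(h=b/N\). Start a walk at zero, and let it
move from \(\vartheta\) to \(\vartheta\pm h\) with probability
\[
  \frac{\cosh(\vartheta\pm h)}{2\cosh h\cosh\vartheta}.
\]
Stop at the time \(t_*\) when it has reached \(\pm b\) or made \(K\) steps. The
process \(\tanh\vartheta\) is a martingale. Given the path, choose a sign \(z\)
with mean \(\tanh(\vartheta_{t_*})/\rho\). Let \((\Omega,P)\) be the resulting
finite probability space, with null points removed.

The paths are the leaves of a binary tree. List its \(d\) internal vertices with
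parents before children. Let \(\cB_j\) be the partition of \(\Omega\) obtained by
splitting the first \(j\) of them, and put
\[
  \theta_j=\artanh\bigl(\rho\,\E_P[z\mid\cB_j]\bigr),\qquad0\le j\le d .
\]
Then \(\theta_0=0\). The difference \(\theta_j-\theta_{j-1}\) equals \(\pm h\)
below the two children of the \(j\)-th vertex, and vanishes elsewhere. Let
\((G_0,\dots,G_d)\) be a centered Gaussian vector whose covariance is
\(1-\rho^2\) times the Gram matrix of \((1,\theta_1,\dots,\theta_d)\) in
\(L^2(P)\). We first show that
\begin{equation}\label{eq:lambda}
  \lambda=\Pp\{G_0\in\cdot\,,\ G_1<0,\dots,G_d<0\}
\end{equation}
is a limit profile.

\smallskip
\noindent\emph{Conditional densities.}
Round \((1+n^{-1/4}z/\rho)P\) to a probability measure \(P_n\) whose masses are
multiples of \(1/n\). Let \(\omega\) be uniform among the sequences in
\(\Omega^n\) with empirical law \(P_n\). Put \(Z_i=z(\omega_i)\), and let
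\(X\sim\nu^Z\). Let \(U_j\) record the \(\cB_j\)-cells of
\(\omega_1,\dots,\omega_n\). Write \(F_j\) for the conditional density of \(X\)
given \(U_j\), with respect to \(\mu\). With \(\psi\) as in \eqref{eq:psi}, set
\[
  m_j=\rho\,\E_{P_n}[z\mid\cB_j],\qquad
  D_j=\E_{P_n}\psi(m_j),\qquad
  \Pi_j(x)=\prod_i(1+m_j(\omega_i)x_i).
\]
By Jensen's inequality, \(D_j\) is nondecreasing in \(j\).

Under \(P_n^{\otimes n}\), the empirical law \(P_n\) is a most likely one, so it
has probability at least \((n+1)^{-|\Omega|}\). By permutation symmetry, the same
lower bound holds given any compatible value of \(U_j\). Therefore
\(F_j\le(n+1)^{|\Omega|}\Pi_j\). Since also \(\E[\Pi_j(X)/F_j(X)]=1\), we have
\(\log F_j(X)=\log\Pi_j(X)+O_\Pp(\log n)\). That is,
\begin{equation}\label{eq:Fj}
  \log F_j(X)=nD_j+\sum_i\artanh(m_j(\omega_i))\,(X_i-\rho Z_i)+O_\Pp(\log n).
\end{equation}

\smallskip
\noindent\emph{The code.}
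Build a second tree, of depth \(d\), in which each vertex at depth \(j-1\) has
\(\lceil e^{n(D_j-D_{j-1})}\rceil\) children. Label these children
independently, using the law of \(U_j\) given that \(U_{j-1}\) is the label of
their parent. Let \(M_j\) be the number of vertices at depth \(j\). Let
\(f\,d\mu\) be the average, over the leaves, of the law of \(Z\) given that
\(U_d\) is the label of the leaf.

Sample \(X\sim P_\tau f\,d\mu\) by first choosing a uniform leaf, and call the
labels along its branch \(U_0,\dots,U_d\). Averaging over all the other labels,
according to the depth at which a leaf leaves this branch, gives
\[
  \E[P_\tau f(X)\mid U_0,\dots,U_d,X]\le\sum_{j=0}^d\frac{F_j(X)}{M_j}.
\]
In the other direction, let \(\widetilde F_j\) be the density of \(X\) given the
labelled tree and the chosen vertex at depth \(j\). Then
\(P_\tau f\ge\widetilde F_j/M_j\) and \(\E[F_j(X)/\widetilde F_j(X)]=1\). These
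bounds show that
\[
  \E\Bigl|g_\tau(X)-\max_{0\le j\le d}\log\frac{F_j(X)}{M_j}\Bigr|\le C_d .
\]
Fix a labelled tree for which this inequality holds conditionally. By
permutation symmetry, fixing the tree does not change the law of
\((F_j(X))_j\).

Take \(L=nD_0\). Since \(m_0\sim n^{-1/4}\), we have \(\sqrt{2L}\sim n^{1/4}\).
Moreover \(\log M_j=nD_j-L+O_d(1)\). By \eqref{eq:Fj} and the central limit
theorem, we have the joint convergence
\[
  \frac{\log F_0(X)-L}{\sqrt{2L}}\Rightarrow G_0,\qquad
  \frac{\log(F_j(X)/M_j)-L}{\sqrt n}\Rightarrow G_j\quad(1\le j\le d).
\]
Each \(G_j\) has positive variance, and \(\sqrt n/\sqrt{2L}\to\infty\). So, in
the limit, the rescaled maximum is finite exactly when \(G_1,\dots,G_d\) are all
negative, and it then equals \(G_0\). This proves that \eqref{eq:lambda} is a
limit profile.

\smallskip
\noindent\emph{The largest Gaussian factor.}
Let \(Q\) be the law on the \(d+1\) paths under which all steps are fair. The
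\(d\) differences \(\theta_j-\theta_{j-1}\) are nonzero, centered and orthogonal
in \(L^2(Q)\). Hence \(\theta_1,\dots,\theta_d\) form a basis of the functions of
the path that have \(Q\)-mean zero. In \(L^2(P)\), this hyperplane has normal
vector \(dQ/dP\). Therefore
\[
  G_0=G'+\sum_{j=1}^dc_jG_j,\qquad
  G'\sim\gamma_{v_0},\qquad v_0=\frac{1-\rho^2}{\E_Q[dQ/dP]},
\]
where \(G'\) is independent of the nondegenerate vector \((G_1,\dots,G_d)\). Thus
\[
  \widehat\lambda(t)=e^{-v_0t^2/2}\,
  \E\bigl[e^{it\sum c_jG_j};\,G_1<0,\dots,G_d<0\bigr].
\]
In the last expectation, integrate out the variables with \(c_j=0\). Then
integrate by parts once in each of the remaining \(d'\) variables. The corner
term is a nonzero multiple of \(t^{-d'}\). All other terms are \(o(t^{-d'})\) as
\(t\to\infty\), by the Riemann--Lebesgue lemma. So \(\widehat\lambda(t)\) is not
\(O(e^{-vt^2/2})\) for any \(v>v_0\), and \(\lambda\) has no Gaussian factor of
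variance larger than \(v_0\).

\smallskip
\noindent\emph{Choice of the parameters.}
The transition probabilities telescope:
\[
  \frac{dQ}{dP}=\frac{(\cosh h)^{t_*}}{\cosh\vartheta_{t_*}}
  \ge\frac{(\cosh h)^{t_*}}{\cosh b}.
\]
Define \(\alpha\in(0,\pi/2)\) by \(\cos\alpha=1/\cosh h\). We use the classical
generating function for the exit time of simple random walk from \((-N,N)\). As
\(K\to\infty\), it shows that \(\E_Q(\cos\alpha)^{-t_*}\) increases to
\(1/\cos(N\alpha)\) if \(N\alpha<\pi/2\), and to infinity otherwise. Finally,
\(N\alpha\to b\) as \(N\to\infty\), and \((1-\rho^2)\cosh b=1/\cosh b\). Given
\(v>v_\tau\), we can therefore choose \(N\) and then \(K\) so that \(v_0<v\).
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Where summability enters.}
With \(A\) equal to the whole cube, Lemma~\ref{lem:flux} leads to the one-layer
bound \(\Pp(G_k)\le C_\tau/k\). With \(A=A_k\), it charges the layer only for
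the mass \(\nu(A_k)\) and the time \(\Theta_k\) near its own window. The masses
sum to \(O(1)\) and the localized times sum to \(O(1/H)\). What remains is the
normalized score \(S/H\). A general martingale divided by the square root of its
own quadratic variation need not be tight, by the law of the iterated logarithm.
The random horizon removes this obstruction in Lemma~\ref{lem:score}.

\paragraph{What remains open.}
We have not tracked the dependence of \(C_\tau\) on \(\tau\), so for a single
level we do not improve the constant of \cite{Sha}. Theorem~\ref{thm:main}
describes the tails up to domination, but we do not determine the exact set of
limit profiles on the cube. In the examples of Section~\ref{sec:limit}, the
log-likelihood has coefficients \(\artanh m_j\), which do not form a martingale
although the means \(m_j\) do. This is the source of the threshold
\(\tanh(\pi/2)\). We do not know whether, for \(e^{-\tau}<\tanh(\pi/2)\), every
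limit profile on the cube has a Gaussian factor of variance \(v_\tau\), or of
any fixed positive variance.

\end{document}
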